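# Binary Dynamic Time Warping in linear time for every window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Time Warping (DTW) is often computed under a window that limits which elements may be aligned. For binary series of lengths $n$ and $m$, DTW without a window can be computed in $O(n+m)$ time, whereas the standard algorithm for window $w$ takes $O(nw)$ time. Kuszmaul asked in 2021 whether linear time is possible for every window. We show that it is. DTW_Token finds the exact distance and an optimal warping path in deterministic $O(n+m)$ time, whatever the window size. It applies to every global constraint that allows each element an interval of partners, including the Itakura parallelogram. A variant, DTW_Token_RLE, computes the windowed distance from run-length encodings with $p$ and $q$ runs in $O((p+q)\log(p+q))$ time.

## 1. Introduction

Dynamic Time Warping (DTW) compares two time series by aligning their elements in order and summing the distances between aligned elements. To exclude implausible alignments, it is commonly restricted to a window [1] or to some other region of the cost matrix [2, 3]. Binary series are an important special case, arising for example from event logs and from sensors in homes [4, 5].

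Under the Strong Exponential Time Hypothesis (SETH), DTW has no strongly subquadratic algorithm [6, 7], even for three symbols [8]. Binary series escape this barrier. Without a window, Abboud, Backurs and Vassilevska Williams [6] obtained time $O(n^{1.87})$, and Kuszmaul [9] reduced this to linear time. Kuszmaul closed his paper by asking how fast binary DTW can be computed with a window, and in particular whether $O(n+m)$ time is attainable for every window size. We know of no earlier strongly subquadratic bound that holds for all window sizes.

This paper answers the question with two algorithms. The first, DTW_Token, runs in $O(n+m)$ time for every window and for far more general constraints. The second, DTW_Token_RLE, takes run-length encoded input and matches, for every window, the time that [9] achieves without one. Their accounting resembles the one that Webb and Petitjean [10] use to obtain lower bounds on DTW at a cost independent of window size. For binary series, our accounting is exact.

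Section 2 defines the problem and Section 3 reviews the closest earlier work. Sections 4 and 5 present the two algorithms with their proofs. Section 6 gives an example, and Section 7 concludes.

## 2. Problem description

Let $A\in\{0,1\}^n$ and $B\in\{0,1\}^m$. The *cell* $(i,j)$ lies in column $i$ and row $j$ and has cost $|A_i-B_j|=(A_i-B_j)^2$. A *global constraint* gives an interval $[l_i,u_i]\subseteq[1,m]$ for each $i$, and so defines a region
$$\mathcal R=\{(i,j): l_i\le j\le u_i\}.$$
The *window* $w$ is the constraint $|i-j|\le w$.

A *path* is a sequence of cells of $\mathcal R$ with steps $(1,0)$, $(0,1)$ or $(1,1)$. Its cost is the sum of the costs of its cells. A *warping path* runs from $(1,1)$ to $(n,m)$, and we assume that one exists. Let $D(\tau)$ be the least cost of a path from $(1,1)$ to the cell $\tau$. The DTW distance is $D(n,m)$. Arithmetic on integers of magnitude $O(n+m)$ takes constant time.

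Replacing $l$ by its prefix maxima and $u$ by its suffix minima does not change the set of warping paths. If then $l_{i+1}=u_i+1$, every warping path steps from $(i,u_i)$ to $(i+1,u_i+1)$, and the instance splits into two. We may therefore assume that
$$l\text{ and }u\text{ are nondecreasing},\qquad l_1=1,\qquad u_n=m,\qquad l_{i+1}\le u_i. \tag{1}$$
Every window $w\ge1$ satisfies (1). For $w=0$, DTW is the Hamming distance.

We order cells coordinatewise. Condition (1) has the following consequences.

- $\mathcal R$ is closed under coordinatewise minimum and maximum.
- The condition is symmetric in $A$ and $B$. Each row of $\mathcal R$ is an interval, the ends of these intervals are nondecreasing, and rows $j$ and $j+1$ share the first column $i$ with $u_i>j$.
- If $(i,j)\in\mathcal R$ and $i<n$, then $(i,j+1)$ or $(i+1,j)$ is in $\mathcal R$, since either $j<u_i$ or $l_{i+1}\le j\le u_{i+1}$.
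- Hence any cells $\sigma\le\tau$ of $\mathcal R$ are joined by a path. The part of $\mathcal R$ between $\sigma$ and $\tau$ again satisfies (1).

## 3. Key existing results

A *run* is a maximal stretch of equal elements. Without a window, binary DTW reduces to choosing a given number of nonadjacent runs of one series with least total length [6]. Kuszmaul [9] solves this problem in linear time, using the fact that its marginal costs are nondecreasing. A window breaks the reduction. It can force mismatches in runs of both series, and it can force part of a run to be mismatched.

For general alphabets, the cost matrix can be divided into blocks, one for each pair of runs [8, 11]. Boneh, Golan, Mozes and Weimann [12] maintain an implicit frontier over these blocks and compute unconstrained DTW in $\tilde O(pq)$ time for series with $p$ and $q$ runs. AWarp [4], which has a constrained variant, takes time quadratic in the number of nonzero elements.

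Several *lower bounds* on windowed DTW take linear time for every window. LB_Keogh [13] charges elements of $A$ for their distance to the envelope of $B$. LB_Improved [14] adds charges for elements of $B$ where the first charges cannot reach. Webb and Petitjean [10] allow the two kinds of charge to overlap, subtract the part that may have been counted already, and keep the remainder. They also include the exact least cost of the first and last three alignments. They stop at three because longer stretches appear to need the full dynamic program.

Our scheme resembles that of [10], although we do not use its theorems. We keep an exact cost for a growing prefix, together with one account for each series. Where two charges overlap, we pay their common part once and retain the remainder. Each account stores convex sequences as a multiset of breakpoints, a folklore device known as the slope trick. The convexity involved is a windowed counterpart of the monotone marginal costs in [9].

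## 4. The DTW_Token algorithm

### 4.1. Blocks

Let $A$ have $p$ runs. Run $r$ ends at position $\alpha_r$ and has length $a_r=\alpha_r-\alpha_{r-1}$, where $\alpha_0=0$. Let $B$ have $q$ runs, ending at $\beta_1,\dots,\beta_q$.

The *block* $(r,k)$ consists of the cells of $\mathcal R$ that align run $r$ of $A$ with run $k$ of $B$. It is *live* if it is nonempty. Blocks with indices out of range are not live. A block is *white* if the two runs have the same symbol and *black* otherwise, so the cost of a path is its number of black cells.

A live block $Z$ has a least cell $\mu(Z)$ and a greatest cell $\nu(Z)$. If its runs start at $i$ and $j$, and $l^*_j$ is the first column of row $j$, then $\mu(Z)=(\max(i,l^*_j),\max(j,l_i))$. The formula for $\nu(Z)$ is symmetric.

**Observation 1.** *A path that ends in block $Z$ can be replaced by a path of no greater cost that ends at $\mu(Z)$ and starts in the same block as before. A start at $(1,1)$ is preserved. Consequently, $D$ is constant on each live white block.*

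*Proof.* Replace each cell by its coordinatewise minimum with $\mu(Z)$, and remove repetitions. The result is a path in $\mathcal R$. A coordinate changes only if it lies in the corresponding run of $Z$, and then it stays in that run. Thus every cell stays in its own block, and the cost does not increase. If $Z$ is white, each of its cells can be reached from $\mu(Z)$ at no cost. ∎

Write $W(Z)$ for this constant, the *value* of $Z$. Put $W(Z)=\infty$ if $Z$ is not live.

The *predecessors* of a white block $(r,k)$ are $(r-2,k)$, $(r-1,k-1)$ and $(r,k-2)$. For a predecessor $Y$ of $Z$, let $c(Y;Z)$ be the least cost of a path from a cell of $Y$ to a cell of $Z$. This is infinite unless both blocks are live. If both are live, it is finite, because $\min(\mu(Y),\mu(Z))$ lies in $Y$ and so $\mu(Y)\le\mu(Z)$.

For cells $\sigma\le\tau$ of $\mathcal R$, define the *walk* from $\tau$ back to $\sigma$ as follows. From the current cell $\rho$, move to the least cell of $\mathcal R$ that is at least $\sigma$ and at least $\rho-(1,1)$. Each step takes constant time.

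**Observation 2.** *The walk has the fewest steps of any path between $\sigma$ and $\tau$. If $Y$ is a live predecessor of a live white block $Z$, then $c(Y;Z)+1$ is the fewest steps of any path from $Y$ to $\mu(Z)$, and the walk from $\mu(Z)$ back to $\mu(Y)$ has cost $c(Y;Z)$.*

*Proof.* Take any path that ends at $\tau$ and whose cells are all at least $\sigma$. By induction on $s$, the cell $s$ steps back on the walk is at most the cell $s$ steps back on this path. This proves the first claim.

By Observation 1, a cheapest path from $Y$ to $Z$ may be taken to end at $\mu(Z)$ and to have only its first cell in $Y$. Its interior cells are black, as no other white block lies between $Y$ and $Z$. This proves the second claim. By the comparison above, the walk enters $Y$ after no more steps than such a path has, and it then stays in $Y$. ∎

A step between two distinct black blocks must be diagonal. The two cells beside that step both have cost zero, and at least one is in $\mathcal R$. Inserting it costs nothing. We therefore consider only paths that never step between distinct black blocks.

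**Observation 3.** *The problem reduces in linear time to at most four instances with $A_1=B_1$ and $A_n=B_m$.*

*Proof.* If $p=q=1$, all cells have equal cost and the walk from $(n,m)$ to $(1,1)$ is optimal. Otherwise an optimal path visits a white block. Its first white block $Y$ is $(1,1)$ if that block is white, and is $(1,2)$ or $(2,1)$ if not. Likewise there are at most two candidates for its last white block $Z$.

By Observation 1 and its time reversal, we may assume that the path passes through $\mu(Y)$ and $\nu(Z)$. All cells before $\mu(Y)$ and after $\nu(Z)$ are black, so walks are optimal for those parts. It remains to solve the instance between $\mu(Y)$ and $\nu(Z)$ for each pair of live candidates $Y\le Z$. ∎

From now on we assume $A_1=B_1$ and $A_n=B_m$. Writing $\equiv$ for congruence modulo 2, block $(r,k)$ is white exactly when $r\equiv k$. The distance is $W(p,q)$.

**Observation 4.** *We have $W(1,1)=0$. Every other live white block $Z$ satisfies*
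$$W(Z)=\min_{Y\text{ a predecessor of }Z}\big[W(Y)+c(Y;Z)\big]. \tag{2}$$

*Proof.* Each term is an upper bound, because $D$ is constant on $Y$ and on $Z$. Conversely, an optimal path enters $Z=(r,k)$ either from $(r-1,k-1)$ or from one of the black blocks $(r-1,k)$ and $(r,k-1)$. In the latter case, it entered that black block from an adjacent white block. Either way it visits a predecessor of $Z$. ∎

Let $\mathbb L_r$ and $\mathbb U_r$ be the numbers of the runs of $B$ that contain rows $l_{\alpha_{r-1}+1}$ and $u_{\alpha_r}$ respectively. These are the lower and upper *envelopes* of the run numbers of $B$. Block $(r,k)$ is live exactly when $\mathbb L_r\le k\le\mathbb U_r$. Both envelopes are nondecreasing, $\mathbb U_p=q$, and $\mathbb L_{r+1}\le\mathbb U_r$. It follows that
$$\text{if }(r,k)\ne(p,q)\text{ is live, then so is }(r+1,k)\text{ or }(r,k+1). \tag{3}$$

Away from the envelopes, the costs in (2) do not depend on the constraint.

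**Observation 5.** *Let $r\equiv t$.*

1. *$c(r,t;\,r+2,t)\ge a_{r+1}$, with equality if $\mathbb L_{r+2}<t\le\mathbb U_r$.*
2. *$c(r,t;\,r+1,t+1)=0$ if $\mathbb L_{r+1}\le t<\mathbb U_r$.*

*Proof.* In part 1, a path must cross $a_{r+1}$ black columns. Under the stated condition, $l_{\alpha_{r+1}+1}\le\beta_{t-1}<u_{\alpha_r}$, so it can cross them along row $\beta_{t-1}+1$. In part 2, $l_{\alpha_r+1}\le\beta_t<u_{\alpha_r}$, so both $(\alpha_r,\beta_t)$ and $(\alpha_r+1,\beta_t+1)$ are in $\mathcal R$. ∎

### 4.2. Accounts

There may be $\Theta(nm)$ live blocks, so we evaluate (2) for many blocks at once.

For $r<p$ and $\mathbb L_{r+1}\le t\le\mathbb U_r$, the blocks $(r,t)$ and $(r+1,t)$ are both live and exactly one is white. Let $\phi_r(t)$ be the value of the white one.

An *account* $T$ is a multiset of *tokens*, each with an integer *height*. Put
$$N(t)=\#\{h\in T: h\ge t,\ h\equiv t\}.$$
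For $\mathbb L_{r+1}\le k\le\mathbb U_r$, we say that $T$ *represents* $(r,k)$ if all its heights lie in $(\mathbb L_{r+1},k]$ and
$$\phi_r(t-1)-\phi_r(t)=N(t)\qquad\text{for }\mathbb L_{r+1}<t\le k. \tag{4}$$
In particular, $\phi_r$ is then nonincreasing on $[\mathbb L_{r+1},k]$. If $k=\mathbb L_{r+1}$, the empty account represents $(r,k)$.

Algorithm 1 carries an account across one run of $A$.

**Algorithm 1.** Advancing an account.

```
procedure Advance(T, r, k)
1   if (r+2, k) is not live: empty T and return ∞
2   f ← 𝕃_{r+2}
3   discard the tokens below f;  d ← N(f);  discard the tokens at f
4   raise by 1 the a_{r+1} highest tokens whose height ≡ r
      (all of them if there are fewer);  s ← number of tokens raised
5   if f ≡ r:
6       z ← min{ c(r,f; r+2,f),  d + c(r+1,f−1; r+2,f) }
7       insert z − s tokens at height f+1
8   return N(k+1)
```

**Observation 6.** *Suppose that $T$ represents $(r,k)$ and that $(r+2,k)$ is live. Then $z\ge s$ whenever line 7 is reached. After the call, all heights lie in $(f,k+1]$, and the new counts $N'$ satisfy*
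$$N'(t)=\phi_{r+1}(t-1)-\phi_{r+1}(t)\quad\text{for }f<t\le k,\qquad N'(k+1)=\phi_{r+1}(k)-\phi_r(k).$$

*Proof.* Write $a=a_{r+1}$, and let $N$ denote the counts before the call. As $\mathbb L_{r+1}\le f\le k\le\mathbb U_r$, the difference $\Delta(t)=\phi_{r+1}(t)-\phi_r(t)$ is defined on $[f,k]$. We show by induction on $t$ that
$$\Delta(t)=\begin{cases}
0&\text{if }t\not\equiv r,\\
z&\text{if }t\equiv r\text{ and }t=f,\\
\min(a,N(t))&\text{if }t\equiv r\text{ and }t>f.
\end{cases} \tag{5}$$

If $t\not\equiv r$, both $\phi_r(t)$ and $\phi_{r+1}(t)$ equal $W(r+1,t)$. Otherwise $\phi_r(t)=W(r,t)$ and $\phi_{r+1}(t)=W(r+2,t)$, and we apply (2) to $(r+2,t)$.

Suppose that $t=f$. The predecessor $(r+2,f-2)$ is not live. The predecessor $(r+1,f-1)$ is live only if $f>\mathbb L_{r+1}$, and then (4) shows that its value is $\phi_r(f)+d$. Hence $\Delta(f)=z$.

Suppose that $t>f$. By Observation 5, the predecessors $(r,t)$ and $(r+1,t-1)$ contribute $\phi_r(t)+a$ and $\phi_r(t-1)=\phi_r(t)+N(t)$. If the third predecessor $(r+2,t-2)$ is live, then $t-2\ge f$. By induction its value is
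$$\phi_r(t-2)+\Delta(t-2)\ge\phi_r(t-2)\ge\phi_r(t-1),$$
so it cannot improve the minimum. This proves (5).

Now consider the tokens. If $f\equiv r$, every raised token was counted in $d$, so $s\le d$. Also $s\le a\le c(r,f;\,r+2,f)$. Hence $s\le z$.

For $t>f$ with $t\equiv r$, exactly $\min(a,N(t))$ of the raised tokens had height at least $t$. Line 4 subtracts this number from $N(t)$ and adds it to $N(t+1)$. If $f\equiv r$, lines 4 and 7 together add $z$ to $N(f+1)$. By (5), therefore,
$$N'(t)=N(t)+\Delta(t-1)-\Delta(t)\quad\text{for }f<t\le k,\qquad N'(k+1)=\Delta(k).$$
Substituting (4) gives the stated identities. The range of the heights is immediate. ∎

### 4.3. Combining the two accounts

An account can describe $\phi_r$ only on a range where it is nonincreasing. DTW_Token therefore keeps two accounts, $T_A$ and $T_B$, which meet at a current white block $(r,k)$ of value $V$.

A star denotes the exchange of $A$ and $B$. Thus $\mathbb L^*_k$ is the least $t$ for which $(t,k)$ is live, and $\phi^*_k(t)$ is the value of the white block among $(t,k)$ and $(t,k+1)$.

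When the constraint permits, the current block moves diagonally at no cost. Otherwise there are two ways to continue, with prices $x$ and $y$. The algorithm adds their overlap $\min(x,y)$ to $V$, and keeps the remainder $|x-y|$ as tokens in one of the accounts.

**Algorithm 2.** DTW_Token.

```
1   (r,k) ← (1,1);  V ← 0;  T_A ← ∅;  T_B ← ∅
2   while (r,k) ≠ (p,q):
3       if (r+1,k) and (r,k+1) are both live:
4           Advance(T_A,r,k);  Advance*(T_B,k,r);  (r,k) ← (r+1,k+1)
5       else if (r+1,k) is live:
6           y ← min{ c(r,k; r+1,k+1),  N_A(k) + c(r+1,k−1; r+1,k+1) }
7           x ← Advance(T_A,r,k)
8           V ← V + min(x,y);  T_B ← ∅
9           if x < ∞: move min(x,y) tokens of T_A from height k+1 to k−1,
                      discarding them if k−1 ≤ 𝕃_{r+2}
10          if y < x: (r,k) ← (r+1,k+1)
11          else:
12              if y < ∞: insert y − x tokens at height r+2 into T_B
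13              Advance(T_A,r+1,k);  r ← r+2
14      else: perform lines 6–13 with A and B exchanged
15  return V
```

**Theorem 1.** *Algorithm 2 returns $W(p,q)$.*

*Proof.* We show that the following hold whenever line 2 is reached.

- **(a)** The block $(r,k)$ is live and white, and $V=W(r,k)$.
- **(b)** If $(r+1,k)$ is live, then $T_A$ represents $(r,k)$.
- **(c)** If $(r,k+1)$ is live, then all heights in $T_B$ lie in $(\mathbb L^*_{k+1},r]$, and $\phi^*_k(t-1)-\phi^*_k(t)=N_B(t)$ for every $t$ in that range.

Statement (c) is the mirror image of (b). All three hold initially.

We first treat a step that two of the cases share. Suppose that $T_A$ represents $(r,k)$, and that $(r+1,k+1)$ is live with value $V+y$. Suppose also that Advance returns $x\ge y\ge0$, and that line 9 is then applied. We claim that
$$\text{(b) holds at }(r+1,k+1). \tag{6}$$

If $x=\infty$, then $r+2>p$ or $\mathbb L_{r+2}>k$. So (b) is either vacuous or satisfied by the empty account.

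If $x<\infty$, Observation 6 gives the required identities for $\mathbb L_{r+2}<t\le k$. Line 9 changes none of these counts. It leaves
$$N_A(k+1)=x-y=(V+x)-(V+y)=\phi_{r+1}(k)-\phi_{r+1}(k+1),$$
which is the one remaining identity. This proves (6).

By (3), the three branches of the loop are exhaustive. We check them in turn.

*Line 4.* Here $\mathbb L_{r+1}\le k<\mathbb U_r$, so $c(r,k;\,r+1,k+1)=0$ by Observation 5. The other predecessors of $(r+1,k+1)$, if live, have values $\phi_r(k-1)$ and $\phi^*_k(r-1)$. Both are at least $V$, by (b) and (c). Hence $W(r+1,k+1)=V$, which is (a). Claim (6) with $y=0$ gives (b), and its mirror image gives (c).

*Lines 6–8.* Here $\mathbb U_r=k$, so $(r-1,k+1)$ is not live. If $(r+1,k-1)$ is live, its value is $V+N_A(k)$ by (b). Recurrence (2) and Observation 6 now give
$$W(r+1,k+1)=V+y,\qquad W(r+2,k)=V+x.$$
Each price is finite exactly when its block is live. The block $(r+1,k)$ is black and so differs from $(p,q)$. By (3), at least one price is finite. The algorithm moves to a block of least price, so (a) is preserved.

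*Line 10.* Claim (6) gives (b). If $(r+1,k+2)$ is live, then $\mathbb L^*_{k+2}=r+1$, because $\mathbb U_r=k$. The empty account therefore satisfies (c).

*Line 12.* We check (c) at $(r+2,k)$, so suppose that $(r+2,k+1)$ is live. If $y=\infty$, then $\mathbb L^*_{k+1}=r+2$ and the empty account suffices. If $y<\infty$, then $\mathbb L^*_{k+1}=r+1$. The only identity required is
$$N_B(r+2)=W(r+1,k+1)-W(r+2,k)=y-x,$$
and line 12 establishes it.

*Line 13.* Line 9 has moved all $x$ tokens from height $k+1$, so $T_A$ represents $(r+1,k)$. If $(r+3,k)$ is not live, (b) is vacuous at $(r+2,k)$. Otherwise Observation 6 applies to the second call. Since $k\not\equiv r+1$, equation (5) shows that this call leaves no token at height $k+1$. Hence $T_A$ represents $(r+2,k)$.

*Line 14* is symmetric to lines 6–13.

Each iteration increases $r+k$ by two. The loop therefore ends at $(p,q)$, and (a) completes the proof. ∎

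### 4.4. Computation time

**Theorem 2.** *For binary series of lengths $n$ and $m$, and any global constraint, the DTW distance and an optimal warping path can be computed deterministically in $O(n+m)$ time. In particular, this holds for every window $w$, with a constant independent of $w$.*

*Proof.* The reductions, the runs and the envelopes take linear time. There are $O(p+q)$ iterations, and each run is crossed by at most one call of Advance or its mirror image. We must account for the costs $c$, the token operations and the recovery of a path.

*The costs $c$.* Every finite cost that the algorithms request has a target of the form $(r,\mathbb L_r)$ or $(\mathbb L^*_k,k)$. We precompute all of these by Observation 2, stopping each walk when it enters the predecessor.

Take a white target $Z=(r,\mathbb L_r)$ with $r\ge2$. Its least cell lies in row $l_{\alpha_{r-1}+1}$. As $(r,\mathbb L_r-1)$ is not live, the black cells of the walk lie in run $r-1$ of $A$, whose rows are all at least $l_{\alpha_{r-2}+1}$. Their number is therefore at most
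$$a_{r-1}+l_{\alpha_{r-1}+1}-l_{\alpha_{r-2}+1}.$$
These bounds sum to at most $n+m$ over all $r$. The other targets are symmetric.

*The token operations.* Store the occupied heights, with their multiplicities, in a sorted doubly linked list. Thread the same nodes into two further sorted doubly linked lists, one for each parity. Keep the total number of tokens of each parity.

Line 4 of Advance raises tokens one at a time. The highest token of the required parity is at the top of its parity list. Let its height be $h$. If a node for $h+1$ exists, it is adjacent in the common list. Otherwise we create it there. Every node above $h$ has the parity of $h+1$, so the new node's upper neighbor in the common list is also its upper neighbor in its parity list. If it has no upper neighbor, it goes at the top of that list.

Each raise thus takes constant time. A call makes at most $a_{r+1}$ raises, so there are at most $n+m$ raises in the two accounts together.

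The value $d$ is one of the two parity totals. Every other count, insertion or move concerns the bottom node or the top three nodes, and takes constant time whatever the multiplicities. Nodes are discarded from the bottom, and we charge each removal to the creation of the node.

*The path.* Call a block *evaluated* when the proofs above apply (2) to it. These are the white blocks $(r+2,t)$ with $f\le t\le k$ in a call of Advance, the live blocks $(r+1,k+1)$ in lines 4 and 6 of Algorithm 2, and their mirror images. By induction, the current block and every block described by an account is either $(1,1)$ or already evaluated. Each evaluation attains its minimum at one of these blocks.

For each call of Advance, record $k$, the winning term in line 6 if there is one, and a threshold $\theta$. If $s=a_{r+1}$, let $\theta$ be the original height of the lowest token raised. Otherwise let $\theta=-\infty$. For $f<t\le k$ with $t\equiv r$, we have $N(t)\ge a_{r+1}$ exactly when $t\le\theta$. An optimal predecessor of $(r+2,t)$ is then $(r,t)$ if $t\le\theta$, and $(r+1,t-1)$ otherwise.

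For each iteration of Algorithm 2, also record the block $(r+1,k+1)$, if it is live, and its winning predecessor. Index the first kind of record by run and the second by $r+k$. An optimal predecessor of any evaluated block can now be found in constant time.

Follow these predecessors from $(p,q)$ to $(1,1)$. Join $(n,m)$ to $\mu(p,q)$, and the least cells of successive blocks to one another, by walks. By Observation 2, this gives a warping path of cost $W(p,q)$ in time proportional to its length. ∎

## 5. The DTW_Token_RLE algorithm

Binary series with long runs are often stored by their run lengths. DTW_Token_RLE performs the same steps as DTW_Token. It replaces the walks by a formula and raises tokens in bulk.

**Theorem 3.** *Given a window $w$ and the run-length encodings of binary series with $p$ and $q$ runs, the DTW distance can be computed deterministically in $O((p+q)\log(p+q))$ time.*

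*Proof.* For $w=0$, merging the two lists of runs gives the Hamming distance. Let $w\ge1$. The envelopes are found by merging the lists of run ends with shifts of $\pm w$.

Within a window, the fewest steps between cells $\sigma\le\tau$ is their larger coordinate difference. Indeed, moving first diagonally and then straight changes $j-i$ monotonically, and so stays in the window. This gives the lengths of the walks in Observation 3 in constant time.

Now let $Y$ be a live predecessor of a live white block $Z$. The greatest cell of $Y$ that is at most $\mu(Z)$ is $\min(\nu(Y),\mu(Z))$. By Observation 2,
$$c(Y;Z)=\max\{\mu(Z)_1-\nu(Y)_1,\ \mu(Z)_2-\nu(Y)_2\}-1, \tag{7}$$
which also takes constant time.

It remains to perform $O(p+q)$ account operations. List the tokens in nonincreasing order of height, and cut the list into maximal *segments* of equal parity. Keep the segments in a doubly linked list. Store each segment as a balanced tree of height–multiplicity pairs, with subtree totals and lazy additive offsets. Adjacent nodes may have equal heights. Such trees support joining, splitting by height or by token count, and adding a constant to all heights, each in logarithmic time [15]. A split creates at most one new node.

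To perform line 4 of Advance, remove segments from the top until $a_{r+1}$ tokens of the required parity have been collected, or no segment remains. Split the last segment if necessary. Add one to each removed segment of the required parity.

The order of the tokens is preserved, because a raised token was strictly lower than every preceding token of the other parity. All the removed tokens now have the same parity, so we join them into one segment and put it back. An operation that removes $g$ segments thus uses $O(g+1)$ tree operations and reduces the number of segments by at least $g-2$.

The value $d$ is again read from a parity total. Every other count, insertion or move concerns the bottom segment or the top three segments. It uses $O(1)$ tree operations and creates $O(1)$ nodes and segments. A discard removes whole segments and splits at most one more. After any operation, $O(1)$ joins restore the maximality of the segments.

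In all, $O(p+q)$ nodes and segments are created. Hence there are $O(p+q)$ tree operations, each taking $O(\log(p+q))$ time. ∎

## 6. On the effect of the overlap

The following example shows why the overlap must be subtracted and why the remainder must be kept. Let $w=3$ and
$$A=\langle0,1,1,1,0,0,0,1,0,0,0\rangle,\qquad B=\langle0,0,0,0,0,1,1,1,1,1,0\rangle.$$
Without a window, the distance is 1. With the window, the intervals $[\mathbb L_r,\mathbb U_r]$ for the five runs of $A$ are $[1,1]$, $[1,2]$, $[1,2]$, $[1,3]$ and $[2,3]$. DTW_Token makes three iterations.

| Block | $x$ | $y$ | Next block | $V$ afterwards | $T_A$ afterwards |
|---|---|---|---|---|---|
| $(1,1)$ | 3 | 1 | $(2,2)$ | 1 | $\{2,2\}$ |
| $(2,2)$ | 2 | $\infty$ | $(4,2)$ | 3 | $\emptyset$ |
| $(4,2)$ | – | – | $(5,3)$ | 3 | $\emptyset$ |

In the first iteration, reaching the ones of $B$ costs $y=1$, because $A_2$ has only zeros in its window. Mismatching all of $A_2,A_3,A_4$ instead costs $x=3$. Both prices include the mismatch at $A_2$. That unit is paid, and two tokens record the rest.

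In the second iteration these two tokens fall due, giving the exact distance 3. Dropping the remainder would have given 1. Keeping all three tokens would have counted $A_2$ twice and given 4.

## 7. Conclusions

We have shown that binary DTW can be computed in $O(n+m)$ time for every window, which answers the question of Kuszmaul [9]. The same bound holds for every global constraint given by intervals, and includes the recovery of an optimal warping path. For run-length encoded input, the windowed distance takes time nearly linear in the number of runs.

The linear bound is optimal for uncompressed input, since changing any one element of two all-zero series changes their distance. The restriction to two symbols is necessary under SETH, since a sufficiently wide window gives the unconstrained problem, which is hard for three symbols [8].

Our results are worst-case bounds, and we have not measured practical performance. They concern constraints on the region of the cost matrix, and do not cover local restrictions on the slope of a path. It remains open whether the logarithmic factor in Theorem 3 can be removed.
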